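\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}{Question}[section]
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Es}{\mathbb{E}}
\newcommand{\e}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\dt}{\frac{d}{dt}}

\title{Logarithmic and doubly logarithmic lower bounds for reinforcement learning in signaling games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Skyrms and Tarr\`es proved that the expected payoff of two reinforcement learners in the signaling game is a submartingale, and so converges. We prove that the convergence in mean is very slow. With $M\ge3$ equiprobable states, $M$ signals, unit rewards and unit initial weights, the mean payoff in round $n$ falls short of its limit by at least $(\log n)^{-2-o(1)}$. In the $3\times3$ game in which two of the rewards of one state are doubled, the mean distance to the limit is at least $(\log\log n)^{-C}$. In both cases the bound comes from runs that end in an optimal language after a long suboptimal period. From suitably chosen initial weights of size at most $w$, this period lasts at least $\exp(w^c)$, respectively $\exp(\exp(w^c))$, rounds with probability tending to one. We do not prove matching upper bounds.
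\end{abstract}

\section{Introduction}

\subsection{Signaling game}
In the game of Lewis (1969), a Sender sees a state of nature and emits a signal, from which a Receiver tries to guess the state. They are both rewarded for a correct guess. Since the signals have no agreed meaning, the players can do well only by settling on a convention. Skyrms (2010) asked how much can be achieved by players who merely repeat what has paid off in the past. We are concerned with the time this takes.

\subsection{The model}
We use the model of Hu, Skyrms and Tarr\`es (2011). The states are $1,\ldots,M_1$ and the signals are $1',\ldots,M_2'$. We regard them as the vertices of a complete bipartite graph. Each edge $e=ij$ has a fixed reward $a_e>0$ and a weight $V_e$ which changes with time. The weight $V_u$ of a vertex $u$ is the sum of the weights of its edges.
\begin{itemize}
\item[1] \textbf{Initial setting.} All edges have weight $1$, except in Theorem \ref{th3}.
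\item[2] \textbf{One round.} A state $i$ is drawn uniformly, independently of the past. Sender picks signal $j$ with probability $V_{ij}/V_i$. Receiver then guesses $k$ with probability $V_{kj}/V_j$.
\item[3] \textbf{Updating rule.} If $k=i$, then $a_{ij}$ is added to $V_{ij}$. Otherwise nothing changes.
\end{itemize}

\subsection{Questions}
For unit rewards, Argiento, Pemantle, Skyrms and Volkov (2009) showed that the $2\times2$ game leads almost surely to a perfect language. Hu et al.\ (2011) treated all $M_1,M_2$. They proved that the expected payoff is a submartingale, that the normalized weights approach the equilibria of a mean-field ODE, and that every union of disjoint stars without isolated vertices is the limit graph with positive probability. Kious and Tarr\`es (2016) extended the convergence results to arbitrary rewards and networks. These theorems give no rate.

\begin{question}
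Can the convergence of the expected payoff be improved to a polynomial rate in mean?
\end{question}

Both of the latter papers point to the \emph{boundary}, where some vertex carries a vanishing share of the weight, as a source of technical difficulty.

\begin{question}
Does the boundary actually slow the players down, even when they eventually find an optimal language?
\end{question}

With at least three states and three signals, we answer no to the first question and yes to the second. Long transients are known for other learning rules. Pemantle and Skyrms (2004) found them in discounted network formation as the discount vanishes. Anagnostides, Panageas, Patris and Sandholm (2026) proved exponential and doubly exponential lower bounds for regularized learning and fictitious play in potential games of growing size. Our first two theorems concern a fixed game with its standard initial condition. We know of no earlier bound of this kind for the present model.

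\section{Main results}

\subsection{Communication potential}
For an edge $e=ij$, let
$$r_e:=\frac{V_e^2}{V_iV_j},\qquad H:=\sum_e a_er_e .$$
The $r_e$ at any one vertex sum to at most $1$. Let $H_n$ be the value of the \emph{communication potential} $H$ after $n$ rounds, so that $H_n/M_1$ is the conditional expected payoff of the next round. We use two known facts.
\begin{itemize}
\item If all rewards are $1$, then $(H_n)$ is a bounded submartingale \cite[Theorem 2.1]{HST}.
\item For any rewards, $H_n$ converges a.s.\ to a limit $H_\infty$ \cite[Theorem 2.3]{KT}.
\end{itemize}

\begin{definition}
In \emph{Game I}, all rewards equal $1$ and $M:=\min(M_1,M_2)\ge3$. We put $\kappa:=2+|M_1-M_2|$. In \emph{Game II}, $M_1=M_2=3$ and, with rows indexed by states,
$$(a_{ij})=\begin{pmatrix}2&2&1\\1&1&1\\1&1&1\end{pmatrix}.$$
\end{definition}
The optimal value of $H$ is $M$ in Game I and $4$ in Game II.

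\subsection{Main results}

\begin{theorem}\label{th1}
In Game I, for every $\gamma>0$ and all large $n$,
\begin{description}
\item[(a)] with probability at least $(\log n)^{-\kappa-\gamma}$, we have $H_\infty=M$ and
$$|H_k-(M-1)|\le\gamma\quad\text{whenever }(\log n)^5\le k\le n;$$
\item[(b)] $\Es H_\infty-\Es H_n\ge(\log n)^{-\kappa-\gamma}$.
\end{description}
\end{theorem}

\noindent\textbf{Remark.} For a square game $\kappa=2$, whatever its size. The expected number of successes in the first $n$ rounds is then smaller than $n\Es H_\infty/M$ by at least $n(\log n)^{-2-o(1)}$. By contrast, on the events of \cite[Theorem 2.3]{HST} every weight either grows linearly or stays bounded, so that $H_\infty-H_n=O(1/n)$ with a random constant.

\begin{theorem}\label{th2}
In Game II there is a constant $C$ such that, for all large $n$,
$$\Pb\big(H_\infty=4\text{ and }H_k\le 13/4\text{ for all }k\le n\big)\ge(\log\log n)^{-C}.$$
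In particular $\Es|H_\infty-H_n|\ge\frac34(\log\log n)^{-C}$.
\end{theorem}

Thus no rate of the form $(\log n)^{-c}$ holds for general rewards, even if $c$ may depend on the game. For other initial weights, these delays become the typical behavior.

\begin{theorem}\label{th3}
For each of the two games there are $c>0$ and, for every large integer $w$, initial weights in $\{1,\ldots,w\}$ such that the following holds with probability tending to $1$ as $w\to\infty$.
\begin{description}
\item[(a)] In Game I, $H_\infty=M$ and $H_k\le M-\frac34$ for all $k\le\exp(cw^{1/4})$.
\item[(b)] In Game II, $H_\infty=4$ and $H_k\le\frac{13}4$ for all $k\le\exp(\exp(cw^{1/30}))$.
\end{description}
\end{theorem}

\noindent\textbf{Remark.} We do not know whether the exponent $2$ is optimal for square games, nor whether some rewards give a rate slower than every power of $1/\log\log n$. The argument for Game II uses the exact ratio $2$ between the rewards.

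\subsection{Contents}
In Section \ref{sec:ct} we pass to continuous time, where the weights are approximated by functions that solve an exact differential equation. In Section \ref{sec:in} we show that certain configurations near the boundary, which we call traps, are reached at only polynomial cost. In Section \ref{sec:out} we bound from below the time needed to leave a trap, and identify the limit. The theorems are deduced in Section \ref{sec:end}.

\subsection{Notation}
The proofs involve a large parameter $T$, and $o(1)$ refers to $T\to\infty$. Unless we say otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $M_1,M_2$ and on the constants $K,\Lambda,L$ of Section \ref{sec:in}. We write $f\asymp g$ if $cg\le f\le Cg$, and $s\wedge t$ for $\min(s,t)$. A dot denotes a time derivative.

\section{Continuous time}\label{sec:ct}
Let the rounds take place at the points $s_1<s_2<\cdots$ of an independent Poisson process of rate $M_1$. Then $V(t)=(V_e(t))_e$ is a Markov process in which $V_e$ jumps by $a_e$ at rate $r_e$. We write $H(t)$ for the potential at time $t$, so that $H_n=H(s_n)$.

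\subsection{Clocks and an exact differential equation}\label{sec:clock}
We use Rubin's construction (see Davis (1990)), with clocks whose speeds depend on the configuration, as in Tarr\`es (2011). Suppose the process starts at time $s$ from weights $(v_e)$. Let $(E_{e,l})_{e,\,l\ge0}$ be independent exponential variables of mean $1$. For $e=ij$, put
$$I_e(t):=\int_s^t\frac{dt'}{V_i(t')V_j(t')},\qquad 
\zeta_e:=\sum_{l\ge0}\frac{E_{e,l}}{(v_e+la_e)^2}.$$
Let $e$ make its $k$-th jump when $I_e$ reaches the sum of the first $k$ terms of $\zeta_e$. By lack of memory, this gives the correct jump rates. Since these rates are at most $1$, we have $I_e(t)<\zeta_e<\infty$ for all $t$, a.s. The function
$$W_e(t):=\frac1{a_e(\zeta_e-I_e(t))}$$
is continuous and increasing, and between jumps it satisfies
\begin{equation}\label{ode}
\dot W_e=\frac{a_eW_e^2}{V_iV_j}.
\end{equation}
It depends on future clocks, and we only use it pathwise. Call $e$ \emph{regular} if
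$$|V_e(t)-W_e(t)|\le W_e(t)^{2/3}\quad\text{for all }t\ge s.$$

\begin{lemma}\label{reg}
The edge $e$ is regular with probability $1-O(v_e^{-1/5})$. Moreover, $V_e(t)/W_e(t)\to1$ a.s.\ on the event $\{V_e(t)\to\infty\}$.
\end{lemma}
\begin{proof}
Let $R_k$ be the sum of the terms $l\ge k$ of $\zeta_e$, and let $n=v_e+ka_e$. Then $\Es R_k=1/(a_en)+O(n^{-2})$. By Rosenthal's inequality, the eighth central moment of $R_k$ is $O(n^{-12})$. Hence
$$\Pb\big(|R_k-1/(a_en)|>n^{-27/20}\big)=O(n^{-6/5}).$$
When $V_e(t)=n$ we have $R_{k+1}<\zeta_e-I_e(t)\le R_k$. Outside the exceptional events for $k$ and $k+1$, this gives $W_e(t)=n(1+O(n^{-7/20}))$. As $7/20>1/3$, a union bound proves the first claim and the Borel--Cantelli lemma proves the second.
\end{proof}

\subsection{Changing the rates}
Let $\phi(\tilde r,r):=\tilde r\log(\tilde r/r)-\tilde r+r$. Then $\phi(0,r)=r$, and Taylor's formula gives
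\begin{equation}\label{phi}
\phi(\tilde r,r)\le\frac{(\tilde r-r)^2}{2(\tilde r\wedge r)}.
\end{equation}
The next lemma is the usual entropy inequality; see Kipnis and Landim (1999, Appendix 1).

\begin{lemma}\label{ent}
Fix the configuration at time $t_0$. Let $\Qb$ be the law on $[t_0,T]$ of a process with predictable jump rates $\tilde r_e$ in place of $r_e$, where $\tilde r_e/r_e$ is bounded. For any event $A$ with $\Qb(A)>0$,
$$\Pb(A)\ge\exp\Big(-\frac{\mathcal E+\log2}{\Qb(A)}\Big),\qquad
\mathcal E:=\Es_{\Qb}\int_{t_0}^T\sum_e\phi(\tilde r_e,r_e)\,dt .$$
\end{lemma}
\begin{proof}
By Girsanov's formula, $\mathcal E$ is the relative entropy of $\Qb$ with respect to $\Pb$. Restricting both laws to the partition $\{A,A^c\}$ gives $\mathcal E\ge\Qb(A)\log(1/\Pb(A))-\log2$.
\end{proof}

\section{Approaching the boundary}\label{sec:in}

\subsection{Balanced configurations and traps}
We begin with the idea. We want a state and a signal whose weights are both much smaller than $t$. Keeping both idle is exponentially unlikely, since the edge between them then jumps at a constant rate. Attaching a vertex to a single partner does not help either: with unit rewards its weight then grows linearly. However, a vertex whose weight is \emph{evenly divided between two partners} of weight $t$ grows only like $t^{1/2}$. This tie is unstable, but maintaining it has polynomial cost. An unused edge between two such vertices jumps at a rate of order $1/t$, so keeping it unused also has polynomial cost.

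We classify edges and vertices as follows.
\begin{itemize}
\item The \emph{core} edges are $kk'$, $1\le k\le M-1$, in Game I, and $11',12'$ in Game II. Their endpoints are the core vertices.
\item The \emph{undecided} vertices are the $\kappa$ non-core vertices in Game I, and the states $2,3$ in Game II. In Game I they include at least one state and one signal.
\item For undecided $u$, let $(u_1,u_2):=(1',2')$ if $u$ is a state, and $(u_1,u_2):=(1,2)$ if $u$ is a signal. The edges $uu_1,uu_2$ are \emph{side} edges. In Game II, $13'$ is also a side edge.
\item We call $uu_1$ \emph{winning} and $uu_2$ \emph{losing}, and put $\chi_u:=1$. The one exception is state $3$ of Game II, for which $32'$ is winning, $31'$ is losing and $\chi_3:=-1$.
\item Core and side edges are \emph{active}. All other edges are \emph{dormant}.
\end{itemize}
Put
$$t_1:=T^3,\qquad \e:=T^{-3/4},\qquad
\delta:=\begin{cases}0&\text{in Game I,}\\T^{-1/10}&\text{in Game II,}\end{cases}$$
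and $\la_1:=1+\delta$, $\la_2:=1-\delta$. For core edges, let $\la_e:=1$ in Game I and $\la_{1k'}:=\la_k$ in Game II.

\begin{definition}
A configuration is \emph{balanced}, with constants $K,\Lambda$, if all dormant edges have weight $1$ and
\begin{description}
\item[(1)] $|V_e-\la_eT|\le T^{2/3}$ for core edges;
\item[(2)] $KT^{1/2}/2\le V_e\le\Lambda T^{1/2}$ for side edges;
\item[(3)] $|\la_2V_{uu_1}-\la_1V_{uu_2}|\le\Lambda T^{1/4}$ for undecided $u$.
\end{description}
\end{definition}

\begin{definition}
A configuration is a \emph{trap}, with constant $L$, if all dormant edges have weight $1$ and
\begin{description}
\item[(1)] $|V_e/(\la_et_1)-1|\le T^{-3/10}$ for core edges;
\item[(2)] $V_e/(\e t_1)\in[1/L,L]$ for winning edges, and $\e V_e\in[1/L,L]$ for losing edges;
\item[(3)] in Game II, $V_{13'}/t_1^{1/2}\in[1/L,L]$.
\end{description}
\end{definition}

\begin{proposition}\label{reach}
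\textbf{(a)} In Game I, for every $\gamma>0$ there is $L$ such that, for large $T$, $V(t_1)$ is a trap with probability at least $\e^{\kappa+\gamma}$.

\textbf{(b)} In Game II there are $L$ and $C$ such that, for large $T$, $V(t_1)$ is a trap with probability at least $T^{-C}$.
\end{proposition}

The proposition follows from Lemmas \ref{bal1}--\ref{attach} and the Markov property at time $T$, taking $\theta$ small for (a).

\subsection{Reaching a balanced configuration}

\begin{lemma}\label{bal1}
In Game I, let $\theta>0$ be small and $K:=\lceil\theta^{-1/2}\rceil$. There is $\Lambda$ such that, for large $T$,
$$\Pb(V(T)\text{ is balanced})\ge T^{-3\kappa/4-O(\theta)}.$$
Here, and in the proof, implied constants depend only on $M_1,M_2$.
\end{lemma}
\begin{proof}
Let $t_0$ be a large perfect square, depending on $\theta$ but not on $T$. With positive probability, at time $t_0$ the core edges have weight $t_0$, the side edges have weight $Kt_0^{1/2}$ and the dormant edges have weight $1$. We start from this configuration.

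Consider the following modified process. Dormant edges never jump, and core edges keep their rates $r_e$. For each undecided $u$, the edge $uu_1$ jumps at rate $V_{uu_2}/(2t)$ and the edge $uu_2$ at rate $V_{uu_1}/(2t)$. Thus the side edges at $u$ form a Friedman urn (see Freedman (1965)). Let
$$S:=V_{uu_1}+V_{uu_2},\qquad Y:=V_{uu_1}-V_{uu_2}.$$
Their drifts are $S/(2t)$ and $-Y/(2t)$, and both make unit jumps at total rate $S/(2t)$. So $t^{-1/2}S$ and $t^{1/2}Y$ are martingales, and
\begin{equation}\label{mom}
\Es S=2Kt^{1/2},\qquad \mathrm{Var}(t^{-1/2}S)\le2Kt_0^{-1/2},\qquad
\Es Y^2\le\tfrac23Kt^{1/2}.
\end{equation}
The last bound comes from $\Es[tY^2]=\int_{t_0}^tKs^{1/2}ds$.

Let $\sigma$ be the first time at which one of the inequalities
$$|S-2Kt^{1/2}|\le2\theta Kt^{1/2},\qquad|Y|\le\theta Kt^{1/2},\qquad|V_{kk'}-t|\le t^{2/3}$$
fails, for some undecided vertex or core edge. Before $\sigma$ we have $r_{kk'}=1-O(Kt^{-1/2})$. Hence, up to $\sigma$, $V_{kk'}-t$ equals $O(Kt^{1/2})$ plus a martingale of variance at most $t$. Apply Doob's inequality to $t^{-1/2}S$ on $[t_0,\infty)$, and to the other martingales on each interval $[2^lt_0,2^{l+1}t_0]$. For large $t_0$, it shows that $\sigma<\infty$ has probability $O(\theta^{-2}t_0^{-1/3})\le\theta/2$.

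Let $\Qb$ use the modified rates until $\sigma$ and the original rates afterwards. Let $A$ be the event that $\sigma>T$ and $|Y(T)|\le\Lambda T^{1/4}$ for all undecided vertices. By \eqref{mom} we can fix $\Lambda\ge2K$ with $\Qb(A)\ge1-\theta$. On $A$, $V(T)$ is balanced.

It remains to estimate $\mathcal E$. Let $t<\sigma$ and $\xi:=Y/S$, so that $|\xi|\le\theta$. For large $t_0$,
$$r_{uu_1}=\frac S{4t}(1+\xi)^2\big(1+O(t^{-1/3})\big),\qquad
\tilde r_{uu_1}=\frac S{4t}(1-\xi).$$
The same holds for $uu_2$ with $-\xi$ in place of $\xi$. By \eqref{phi}, these two edges contribute to $\sum_e\phi(\tilde r_e,r_e)$ at most
$$(1+O(\theta))\frac S{4t}\Big(9\xi^2+O(\theta^{-1}t^{-2/3})\Big)
\le(1+O(\theta))\frac{9Y^2}{8Kt^{3/2}}+O(\theta^{-1}Kt^{-7/6}).$$
By \eqref{mom}, the first term, restricted to $\{t<\sigma\}$, has mean at most $(3/4+O(\theta))/t$. The second term is integrable. Before $\sigma$ every vertex has weight at least $Kt^{1/2}$, so a dormant edge contributes at most $1/(K^2t)\le\theta/t$. Core edges contribute nothing. Therefore $\mathcal E\le(3\kappa/4+O(\theta))\log T$ for large $T$, and Lemma \ref{ent} completes the proof.
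\end{proof}

\begin{lemma}\label{bal2}
In Game II, let $K:=1$. There are $\Lambda$ and $C$ such that, for large $T$, $V(T)$ is balanced with probability at least $T^{-C}$.
\end{lemma}
\begin{proof}
For $k\in\{1,2\}$, define
$$f_{1k'}(t):=\la_kt,\qquad f_{2k'}(t)=f_{3k'}(t):=\la_kt^{1/2},\qquad f_{13'}(t):=t^{1/2}.$$
Let $t_0$ be a large odd square, independent of $T$. As before, we may start at time $t_0$ with core, side and dormant weights equal to $t_0$, $t_0^{1/2}$ and $1$. For large $T$ we have $|V_e(t_0)-f_e(t_0)|\le1$ for all active $e$.

In the modified process, dormant edges never jump, and each active edge jumps at the deterministic rate $\tilde r_e:=\dot f_e/a_e$. Then $V_e-f_e$ is a martingale with second moment $O(f_e)$. Let $\sigma$ be the first time that $|V_e-f_e|>f_e^{2/3}/2$ for some active $e$, and let $\Qb$ return to the original rates at time $\sigma$. By Doob's inequality on dyadic intervals and Chebyshev's inequality, we can fix $t_0$ and $\Lambda$ so that $V(T)$ is balanced with $\Qb$-probability at least $1/2$.

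If all active weights were exactly $f_e$, direct substitution would give $r_e=\tilde r_e(1+O(t^{-1/2}))$ for active $e$. Hence, before $\sigma$,
$$\frac{r_e}{\tilde r_e}-1=O\Big(t^{-1/2}+\sum_g\frac{|V_g-f_g|}{f_g}\Big).$$
Here $g$ runs over the active edges. If $e$ is a core edge we may restrict the sum to core edges, because side weights are $O(t^{1/2})$. The right side therefore has second moment $O(1/t)$ for a core edge, for which $\tilde r_e\asymp1$. It has second moment $O(t^{-1/2})$ for a side edge, for which $\tilde r_e\asymp t^{-1/2}$. The two dormant edges have $r_e=O(1/t)$. By \eqref{phi}, $\mathcal E=O(\log T)$, and Lemma \ref{ent} applies.
\end{proof}

\subsection{Breaking the ties}

\begin{lemma}\label{attach}
In either game, given $K,\Lambda$, there is $L$ with the following property. For large $T$, the process started at time $T$ from any balanced configuration is in a trap at time $t_1$ with probability at least $cT^{-19M_1M_2/K^2}$.
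\end{lemma}
\begin{proof}
Use the construction of Section \ref{sec:clock} from time $T$. For undecided $u$, write $w_k:=W_{uu_k}$ and
$$D_u:=\frac{\la_2}{w_2}-\frac{\la_1}{w_1}.$$
Consider the event on which
\begin{description}
\item[(i)] all active edges are regular;
\item[(ii)] $\chi_uD_u(T)\in[\e,2\e]$ for all undecided $u$;
\item[(iii)] $E_{e,0}\ge19K^{-2}\log T$ for all dormant $e$.
\end{description}
The variables $D_u(T)=\la_2\zeta_{uu_2}-\la_1\zeta_{uu_1}$ are independent. Each has mean $O(\e)$ and variance $\asymp T^{-3/2}=\e^2$. Each is a sum of independent terms whose absolute third central moments add up to $O(T^{-5/2})=o(\e^3)$. By the Berry--Esseen theorem, (ii) has probability at least $c$. By Lemma \ref{reg}, (i) has probability $1-o(1)$, and is guaranteed with that probability by the clocks of the active edges alone. Condition (iii) involves only the other clocks. So the event has the stated probability, and we now work on it.

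Let $\tau\le t_1$ be maximal such that, on $[T,\tau)$, no dormant edge jumps,
$$\Big|\frac{W_e}{\la_et}-1\Big|\le T^{-3/10}\ \text{ for core edges},\qquad W_e\le tT^{-1/3}\ \text{ for side edges}.$$
These inequalities are strict at time $T$. We improve them on $[T,\tau)$.

\emph{Core edges.} The weight of a core vertex is $1+O(T^{-1/3})$ times the sum of $W_e$ over its core edges. In Game I, \eqref{ode} gives $\dot W_{kk'}=1+O(T^{-1/3})$. In Game II it gives
$$\dot W_{1k'}=\frac{2W_{1k'}}{W_{11'}+W_{12'}}\big(1+O(T^{-1/3})\big).$$
Summing over $k$ shows that the denominator is $2t(1+O(T^{-1/3}))$. In both games we obtain $W_e=\la_et(1+O(T^{-1/3}\log T))$. In particular,
$$V_{u_k}=\la_kt\big(1+O(T^{-3/10})\big).$$

\emph{Side edges.} Since $w_k\ge cT^{1/2}$, we have $V_u=(w_1+w_2)(1+O(T^{-1/6}))$. Therefore
$$\dt\log(w_1w_2)=\frac1{V_u}\Big(\frac{w_1}{V_{u_1}}+\frac{w_2}{V_{u_2}}\Big)=\frac{1+O(T^{-1/10})}t .$$
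So $w_1w_2/t$ is constant up to a factor $1+o(1)$. This gives $w_1w_2\asymp t$ and $V_u\ge(1-o(1))Kt^{1/2}$. Next,
$$\dot D_u=\frac1{V_u}\Big(\frac{\la_1}{V_{u_1}}-\frac{\la_2}{V_{u_2}}\Big)=O(T^{-3/10}t^{-3/2}).$$
Thus $D_u$ changes by $O(T^{-4/5})=o(\e)$, and
\begin{equation}\label{split}
\chi_u(\la_2w_1-\la_1w_2)=\chi_uD_uw_1w_2\asymp\e t .
\end{equation}
Together with $w_1w_2\asymp t$, this yields $w_1+w_2\asymp\e t+t^{1/2}=O(tT^{-1/2})$. In Game II we also have $\dt\log W_{13'}=(1+O(T^{-1/6}))/(2t)$, so $W_{13'}/t^{1/2}$ is constant up to a factor $1+o(1)$.

\emph{Dormant edges.} By the above, every vertex has weight at least $Kt^{1/2}/3$. Hence $I_e(\tau)\le18K^{-2}\log T<E_{e,0}$ for dormant $e$.

By continuity of $W_e$ and $I_e$, no condition fails at $\tau$, so $\tau=t_1$. As $t_1^{1/2}=o(\e t_1)$, \eqref{split} shows that the winning edges have weight $\asymp\e t_1$ at that time. The losing edges then have weight $\asymp1/\e$, and $V(t_1)$ is a trap.
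\end{proof}

\section{Leaving the boundary}\label{sec:out}
In this section $L$ is fixed, $T$ is large, and the process starts from a trap at time $t_1$. We use the construction of Section \ref{sec:clock} from time $t_1$, with fresh clocks. Let $G$ be the event that all active edges are regular and $E_{e,0}\ge T^{-1/2}$ for all dormant $e$. By Lemma \ref{reg},
\begin{equation}\label{G}
\Pb(G)=1-o(1),\quad\text{uniformly over traps}.
\end{equation}
We write $\eta:=t^{-1/10}$. Note that $T\le t^{1/3}$ and $\e t\ge t^{3/4}$ for $t\ge t_1$, and that
$$\eta\le T^{-3/10},\qquad\int_{t_1}^\infty\eta\,\frac{dt}t=10T^{-3/10}.$$

\subsection{Game I}
In a trap, light states are attached to signal $1'$ and light signals to state $1$. They will eventually pull the edge $11'$ apart. But each group gains ground at a relative rate proportional to the share of the other, and both shares are of order $\e$.

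\begin{proposition}\label{out1}
In Game I, on $G$:
\begin{description}
\item[(a)] every vertex has weight at least $c\e t$ for all $t\ge t_1$;
\item[(b)] $H(t)=M-1+o(1)$ uniformly for $t_1\le t\le\exp(c/\e)$;
\item[(c)] $H(t)\to M$ as $t\to\infty$.
\end{description}
\end{proposition}
\begin{proof}
Let $m:=W_{11'}$, and $w_u:=W_{uu_1}$ for undecided $u$. Let $x$ be the sum of $w_u$ over undecided states, and $y$ the sum over undecided signals.

\textbf{(a)} Let $\tau$ be maximal such that, on $[t_1,\tau)$, no dormant edge jumps, $W_e\le T$ for losing edges, and $W_e\ge t^{2/3}$ for winning edges and for core edges other than $11'$. On this interval, regularity shows that
$$V_u,\quad V_{1'},\quad V_1,\quad V_k,\quad V_{k'}\qquad(2\le k\le M-1)$$
equal $w_u$, $m+x$, $m+y$, $W_{kk'}$, $W_{kk'}$ respectively, up to factors $1+O(\eta)$. By \eqref{ode}, $\dot W_{kk'}=1+O(\eta)$ for these $k$, and
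\begin{equation}\label{star}
\frac{\dot m}m=\frac{(1+O(\eta))\,m}{(m+x)(m+y)},\qquad
\frac{\dot w_u}{w_u}=\frac{1+O(\eta)}{m+x}
\end{equation}
for undecided states $u$. For signals, replace $m+x$ by $m+y$ in the second formula.

It follows that $\dot m+\dot x\le1+O(\eta)$, so $m+x\le t(1+O(\eta))$. The same holds for $m+y$. Hence $\dot w_u/w_u\ge(1-O(\eta))/t$, and $w_u\ge c\e t\ge ct^{3/4}$. Also $W_{kk'}\ge t/2$. Every vertex thus has weight at least $c\e t$, and so for every edge
$$I_e(\tau)\le\frac C{\e^2t_1}=CT^{-3/2}.$$
No dormant edge can therefore jump. For a losing edge, $1/W_e\ge c\e-CT^{-3/2}$, so $W_e=O(T^{3/4})$. By continuity $\tau=\infty$.

\textbf{(b)} Put $\alpha:=x/m$ and $\beta:=y/m$. The losing and dormant edges have $r_e\le CT^2/(\e t)^2=O(\eta)$. Consequently
\begin{equation}\label{Hstar}
H(t)=M-2+\frac1{(1+\alpha)(1+\beta)}+\frac\alpha{1+\alpha}+\frac\beta{1+\beta}+O(\eta).
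\end{equation}
By \eqref{star},
\begin{equation}\label{ab}
\frac{\dot\alpha}\alpha=\frac1{m+x}\Big(\frac y{m+y}+O(\eta)\Big),\qquad
\frac{\dot\beta}\beta=\frac1{m+y}\Big(\frac x{m+x}+O(\eta)\Big).
\end{equation}
At time $t_1$ we have $\alpha+\beta\le C_1\e$ for some constant $C_1$. As long as $\alpha+\beta\le2C_1\e$, we have $\dot m\ge1/2$ and $m\ge t/2$, whence
$$\dt\log(\alpha+\beta)\le\frac{4C_1\e+O(\eta)}t .$$
So $\alpha+\beta\le2C_1\e$ for $\log t\le1/(8C_1\e)$, and \eqref{Hstar} gives (b).

\textbf{(c)} We have $x,y\ge c\e t$ and $m+x,\,m+y\le2t$. For large $t$, both expressions in \eqref{ab} are thus at least $c\e/t$. So $\alpha,\beta\to\infty$, and \eqref{Hstar} gives (c).
\end{proof}

\subsection{Game II}
Here two delays are composed. State $1$ divides its weight almost evenly between $1'$ and $2'$. State $3$ is attached to the slightly lighter signal $2'$, and needs a time exponential in $1/\delta$ to capture it. Meanwhile the weight of state $2$, which is attached to $1'$, grows almost linearly. After the capture, both $V_2$ and $V_{3'}$ grow like $t^{1/2}$. The integral $I_{23'}$ then diverges, so that state $2$ must eventually adopt signal $3'$. But it diverges only like $\log t$, with a coefficient that the first delay has made exponentially small.

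\begin{proposition}\label{out2}
In Game II, a.s.\ on $G$, the edge $33'$ never jumps, the edge $23'$ does not jump before time $\exp(\exp(1/(4\delta)))$, and $H(t)\to4$.
\end{proposition}

The proof consists of Lemmas \ref{inv}--\ref{lim}, all of which are stated on $G$. Put
$$m_1:=W_{11'},\quad m_2:=W_{12'},\quad q:=W_{13'},\quad x:=W_{21'},\quad y:=W_{32'}.$$
We have $\eta\le\delta^3$ and $\e=\delta^{15/2}$. At time $t_1$,
$$\frac{m_1}{m_2}=1+2\delta+O(\delta^2),\qquad x\asymp y\asymp T^{9/4},\qquad q\asymp T^{3/2}.$$
Equation \eqref{ode} gives the identities
\begin{align}
\dt\log\frac x{m_1}&=\frac1{V_{1'}}\Big(\frac x{V_2}-\frac{2m_1}{V_1}\Big),&
\dt\log\frac q{m_1}&=\frac1{V_1}\Big(\frac q{V_{3'}}-\frac{2m_1}{V_{1'}}\Big),\label{id1}\\
\dt\log\frac y{m_2}&=\frac1{V_{2'}}\Big(\frac y{V_3}-\frac{2m_2}{V_1}\Big),&
\dt\log\frac{m_1}{m_2}&=\frac2{V_1}\Big(\frac{m_1}{V_{1'}}-\frac{m_2}{V_{2'}}\Big).\label{id2}
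\end{align}
The first lemma holds whatever the edge $23'$ does.

\begin{lemma}\label{inv}
The edge $33'$ never jumps, and the losing edges satisfy $W_e\le T$ at all times. For all $t\ge t_1$, up to factors $1+O(\eta)$,
\begin{equation}\label{vert}
V_1=m_1+m_2+q,\quad V_{1'}=m_1+x,\quad V_{2'}=m_2+y,\quad V_3=y.
\end{equation}
Moreover $m_1\asymp V_1\asymp V_{1'}\asymp t$, and
\begin{equation}\label{ratios}
\frac x{m_1}\le C\e\Big(\frac t{t_1}\Big)^{-c\delta},\qquad
\frac q{m_1}\le C\e\Big(\frac t{t_1}\Big)^{-c},\qquad
\frac y{m_2}\ge c\e\Big(\frac t{t_1}\Big)^{c\delta}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\tau$ be maximal such that, on $[t_1,\tau)$, the edge $33'$ does not jump, $W_e\le T$ for losing edges, and
$$m_1\ge t/2,\qquad y\ge t^{2/3},\qquad x,q\le\delta^2m_1,\qquad m_1\ge(1+\delta)m_2 .$$
On this interval, regularity gives \eqref{vert}, and therefore
\begin{equation}\label{gap}
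\frac{2m_1}{V_1}\ge1+\frac\delta3,\qquad\frac{2m_2}{V_1}\le1-\frac\delta3,\qquad\frac{m_1}{V_{1'}}=1+O(\delta^2).
\end{equation}
Thus $3/4\le\dot m_1\le3$. This gives $m_1\ge3t/4$ and $m_1\asymp V_1\asymp V_{1'}\asymp t$. Next,
$$\dot m_2+\dot y=\frac1{V_{2'}}\Big(\frac{2m_2}{V_1}\,m_2+\frac y{V_3}\,y\Big)\le1+O(\eta).$$
So $V_{2'}\le t(1+O(\eta))$. Hence $\dot y/y\ge(1-O(\eta))/t$ and $y\ge c\e t\ge ct^{3/4}$.

Regularity also gives
\begin{equation}\label{low}
V_2\ge x(1-x^{-1/3}),\qquad V_{3'}\ge q(1-q^{-1/3}),
\end{equation}
so $x/V_2$ and $q/V_{3'}$ are at most $1+O(\delta^3)$. By \eqref{gap}, the two derivatives in \eqref{id1} are at most $-c\delta/t$ and $-c/t$ respectively, and the first derivative in \eqref{id2} is at least $c\delta/t$. This proves \eqref{ratios} on $[t_1,\tau)$.

The second identity in \eqref{id2} now reads
\begin{equation}\label{drift}
\dt\log\frac{m_1}{m_2}=\frac2{V_1}\Big(\frac y{m_2+y}-\frac x{m_1+x}+O(\eta)\Big).
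\end{equation}
By \eqref{ratios}, $\log(m_1/m_2)$ can decrease by at most $C(\e/\delta+\delta^3)=o(\delta)$. So $m_1\ge(1+3\delta/2)m_2$.

It remains to control $31'$, $22'$ and $33'$. Since $V_3,V_{2'}\ge c\e t$,
$$\dot I_{31'}\le\frac C{\e t^2},\qquad
\dot I_{22'}=\frac{V_{1'}}{V_{2'}}\dot I_{21'}\le\frac C\e\dot I_{21'},\qquad
\dot I_{33'}=\frac{V_1}{V_3}\dot I_{13'}\le\frac C\e\dot I_{13'}.$$
We always have $I_{21'}<\zeta_{21'}=1/x(t_1)$ and $I_{13'}<\zeta_{13'}=1/q(t_1)$. Hence $I_{31'}$ and $I_{22'}$ are $O(T^{-3/2})$, so the losing edges satisfy $W_e=O(T^{3/4})$. Also $I_{33'}=O(T^{-3/4})$, which is less than $E_{33',0}$. Every condition defining $\tau$ has been improved, so $\tau=\infty$.
\end{proof}

\begin{lemma}\label{delay}
The time $\tau^*$ of the first jump of $23'$ satisfies $\log\tau^*\ge\exp(1/(4\delta))$.
\end{lemma}
\begin{proof}
Let $t_2:=t_1\exp(1/\delta)$. We claim that
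\begin{equation}\label{even}
m_1\le(1+3\delta)m_2\quad\text{on }[t_1,t_2].
\end{equation}
As long as this holds, $V_{2'}\ge ct$ and $2m_2/V_1\ge1-C\delta$. By \eqref{id2}, $\dt\log(y/m_2)\le C\delta/t$, so $y/m_2\le C\e$ for $t\le t_2$. By \eqref{drift}, $\log(m_1/m_2)$ has then increased by at most $C(\e/\delta+\delta^3)=o(\delta)$. The claim follows by continuity.

Before $\tau^*$ we have $V_{23'}=V_{33'}=1$ and $V_{22'}\le2T$. Therefore $V_2\le x(1+2x^{-1/3})$ and $V_{3'}\le q(1+2q^{-1/3})$. Using \eqref{ode} and \eqref{vert}, we get
\begin{align*}
\dt\big(\log q-6q^{-1/3}\big)&\ge\frac1{V_1}=\frac{V_{1'}}{2m_1}\frac{\dot m_1}{m_1}\ge\frac{1-O(\eta)}2\,\frac{\dot m_1}{m_1},\\
\dt\big(\log x-6x^{-1/3}\big)&\ge\frac1{V_{1'}}=\frac{V_1}{2m_1}\frac{\dot m_1}{m_1}\ge\frac{1+m_2/m_1-O(\eta)}2\,\frac{\dot m_1}{m_1}.
\end{align*}
Recall that $m_1\asymp t$ and $\dot m_1/m_1\asymp1/t$. By \eqref{even}, $m_2/m_1\ge1/2$ on $[t_1,t_2]$. Integration gives, for $t_1\le t<\tau^*$,
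$$q\ge ct^{1/2},\qquad x\ge cT^{3/4}t^{1/2}\Big(\frac{t\wedge t_2}{t_1}\Big)^{1/4}.$$
If $\tau^*$ is finite, it follows that
$$T^{-1/2}\le E_{23',0}=I_{23'}(\tau^*)\le CT^{-3/4}\big(1+\exp(-1/(4\delta))\log\tau^*\big).$$
For large $T$ this implies the lemma.
\end{proof}

\begin{lemma}\label{lim}
Almost surely, $H(t)\to4$.
\end{lemma}
\begin{proof}
In this proof $T$ is fixed, $t\to\infty$, and constants may depend on the trajectory. By \eqref{ratios}, $y/m_2\to\infty$, so $r_{32'}\to1$. By \eqref{drift}, $\dt\log(m_1/m_2)\ge c/t$ for large $t$. Hence $m_2/m_1$, $x/m_1$ and $q/m_1$ are all $O(t^{-b})$ for some $b\in(0,1/10)$. It follows that $r_{11'}\to1$ and $\dot m_1=2+O(t^{-b})$. Both $V_1$ and $V_{1'}$ thus equal $2t(1+O(t^{-b}))$.

By \eqref{low},
$$\dt\big(\log x+3x^{-1/3}\big)\le\frac1{V_{1'}},\qquad\dt\big(\log q+3q^{-1/3}\big)\le\frac1{V_1}.$$
So $x,q=O(t^{1/2})$, and both $V_2$ and $V_{3'}$ equal $V_{23'}+O(t^{1/2})$. If $V_{23'}$ stayed bounded, $I_{23'}$ would diverge, contradicting $I_{23'}<\zeta_{23'}$. Thus $V_{23'}\to\infty$. By Lemma \ref{reg}, $z:=W_{23'}$ satisfies $z/V_{23'}\to1$, and so for large $t$
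$$\dot z\ge\frac{cz^2}{z^2+t}.$$
If $z\le t^{1/2}$ for all large $t$, then $\dt(1/z)\le-c/(2t)$, which is impossible for a positive function. So $z>t^{1/2}$ at arbitrarily large times. While $z\ge t^{1/2}$ we have $\dot z\ge c/2$, so from some time on the inequality persists and $z$ grows at least linearly. Hence $r_{23'}\to1$.

The rates at each state sum to at most $1$, so all remaining rates tend to $0$, and $H(t)\to2+1+1$.
\end{proof}

\section{Proof of the main results}\label{sec:end}
Since $M_1\ge3$, Chernoff's bound gives
\begin{equation}\label{pois}
\Pb\big(k/(2M_1)\le s_k\le k\big)\ge1-2\exp(-ck).
\end{equation}

\noindent\textbf{Proof of Theorem \ref{th1}.} We may assume $\gamma\le1/4$.

\textbf{(a)} Take $L$ from Proposition \ref{reach}(a), applied with $\gamma/2$. Choose $T=(C\log n)^{4/3}$ with $C$ so large that $\exp(c/\e)\ge n$ in Proposition \ref{out1}. Then $\e=1/(C\log n)$ and $t_1=(C\log n)^4$. By the Markov property and \eqref{G}, the conclusions of Proposition \ref{out1} hold with probability at least $\frac12\e^{\kappa+\gamma/2}$.

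Apply \eqref{pois} with $k=\lceil(\log n)^5\rceil$ and with $k=n$. Outside an event of probability $O(1/n)$, we have $s_n\ge n/(2M_1)$, and $s_k\in[t_1,n]$ for all $(\log n)^5\le k\le n$. This proves (a). By Proposition \ref{out1}(a), the event we have constructed is also contained in
$$B_n:=\{\text{every vertex has weight at least $n^{1/2}$ after round $n$}\}.$$

\textbf{(b)} We must check that the gain on this event is not cancelled by losses elsewhere. Let $(\mathcal F_k)$ be the filtration of the rounds, and let $H_k=N_k+A_k$ be the Doob decomposition. Here $(N_k)$ is a martingale, and $(A_k)$ is nondecreasing by \cite[Theorem 2.1]{HST}. We have $\Es H_\infty-\Es H_n=\Es[A_\infty-A_n]$.

A success on $ij$ increases $r_{ij}$ by at most $1/V_i+1/V_j$, and decreases the sum of the other rates by at most the same amount. Hence, on $B_n$,
$$\sum_{k\ge n}(H_{k+1}-H_k)^2\le2(M_1+M_2)\sum_{l\ge n^{1/2}}l^{-2}\le Cn^{-1/2}.$$
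As $B_n\in\mathcal F_n$, it follows that $\Es[(N_\infty-N_n)^2\mathbf 1_{B_n}]\le Cn^{-1/2}$. On the event constructed in (a), $H_\infty-H_n\ge3/4$. By Chebyshev's inequality,
$$\Pb(A_\infty-A_n\ge1/2)\ge(\log n)^{-\kappa-\gamma}-Cn^{-1/2}.$$
Since $A_\infty-A_n\ge0$ and $\gamma$ is arbitrary, (b) follows. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{th2}.} In Game II,
$$H=\sum_jr_{1j}+\sum_ir_{i1'}+\sum_ir_{i2'}+r_{23'}+r_{33'}.$$
Each of the three sums is at most $1$, and every vertex has weight at least $3$. Thus
\begin{equation}\label{cap}
H\le3+2/9<13/4\quad\text{as long as }V_{23'}=V_{33'}=1.
\end{equation}
Choose $T=(4\log\log(2n))^{10}$, so that $\exp(\exp(1/(4\delta)))=2n$. By Propositions \ref{reach}(b) and \ref{out2} and by \eqref{G}, with probability at least $\frac12T^{-C}$ we have $H(t)\to4$ while neither $23'$ nor $33'$ jumps during $[0,2n)$. We conclude by \eqref{pois} and \eqref{cap}. \hfill$\Box$

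\medskip
\noindent\textbf{Proof of Theorem \ref{th3}.} Choose $T$ with $t_1=w/2$. As initial condition take any trap with $L=2$ and integer weights. For large $w$ such traps exist, and their weights are at most $w$. The process is time-homogeneous, so we may label the starting time $t_1$. Round $k$ then takes place at time $t_1+s_k$. We have $1/\e=(w/2)^{1/4}$ and, in Game II, $1/\delta=(w/2)^{1/30}$. Both statements now follow from Propositions \ref{out1} and \ref{out2}, together with \eqref{G}, \eqref{pois} and \eqref{cap}. \hfill$\Box$

\end{document}
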